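# Staggered Release in Fluid Media: Diversity Limits of the Mean-Constrained Additive Inverse Gaussian Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much reliability $M$ indistinguishable molecules can provide in one use of the additive inverse Gaussian noise channel. There are $T$ equiprobable messages, the drift is $v>0$, the Wiener variance is $\sigma^2$, and the mean release time per molecule is at most $m$. If the molecules are released simultaneously, the diversity gain (the error exponent per molecule as $M\to\infty$) is $O(1/T^2)$. We show that when release times may be staggered, the optimal gain is $\rho+\Theta(1/T)$, where $\rho=mv^2/(2\sigma^2)$. This holds at every positive velocity, and $\rho$ does not depend on the distance to the receiver. For alphabets growing as $M^{r+o(1)}$, the optimal gain is $\rho\,\Gamma(r)$, where $\Gamma$ is defined by a packing problem with no physical parameters, $\Gamma(0)=1$, and $\Gamma(r)$ has order $1/(1+r)$. For alphabets of size up to $e^{c\sqrt M}$, we determine the optimal error exponent within channel-dependent constant factors. Finally, we show that the capacity is $\Theta(\sqrt M)$ nats per use, against at most $\frac12\log M+O(1)$ for simultaneous release.

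## I. Introduction

In a molecular timing channel, a message selects the times at which molecules enter a fluid, and the receiver sees only when they arrive. Srinivas, Adve and Eckford [1] modelled Brownian transport with positive drift as the additive inverse Gaussian noise (AIGN) channel, and bounded its capacity under a constraint on the mean release time. They found that $T$-ary modulation deteriorates quickly with $T$. As a remedy they proposed releasing $M$ molecules at once, citing simulations that favoured simultaneous release. At high velocity their error exponent is proportional to $M$, which they likened to wireless diversity.

This paper determines how far that diversity can be improved under the mean constraint.

Later work on the channel includes sharper single-molecule capacity bounds [2] and two lines of research on multiple molecules. The first keeps the release simultaneous. Murin, Farsad, Chowdhury and Goldsmith [3], whose work is closest to ours, defined the diversity gain as the error exponent per molecule. For binary signalling they identified the maximum likelihood gain with a Chernoff information and compared it with simpler detectors. Farsad et al. [4] bounded the capacity of simultaneous release for particles of finite lifetime.

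The second line allows separate release times within a deadline and studies mutual information. Rose and Mian [5] bounded the capacity per token. Eckford and Chae [6] proved, in discrete time, that information grows linearly when the numbers of molecules and time slots grow in proportion. We know of no earlier determination of the optimal diversity gain over all release patterns.

The main results, all for equiprobable messages and mean release time at most $m$ per molecule, are as follows.

- At high velocity, we find the optimal error exponent for every fixed $M$ and $T$ in terms of a packing problem (Theorem 1). Simultaneous release is optimal for $T=2$. In general it loses a factor that tends to $T/2$ as $M$ grows.
- At every fixed $v>0$, the optimal diversity gain lies between $\rho T/(T-1)$ and $\rho+C/T$, where $\rho=mv^2/(2\sigma^2)$ (Theorem 2). Simultaneous release achieves only $O(1/T^2)$.
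- For $\log T\le c\sqrt M$, we find the optimal exponent within constant factors (Theorem 3). For polynomially growing alphabets, the optimal tradeoff between rate and diversity depends on the physical parameters only through $\rho$ (Theorem 4).
- The capacity has order $\sqrt M$ (Theorem 5).

The gain has a simple source. A message can spend its time budget by delaying many molecules slightly, or a few molecules for a long time. Patterns that use very different scales can be confused only if the noise supplies almost a whole budget of extra delay.

Several tools are borrowed. Our distance is the asymmetric distance of Z-channel coding [7]. The geometric grids and cube of perturbations in Appendices A and C adapt Birgé's treatment of decreasing densities [8]. The packing bounds use the Gilbert–Varshamov, Plotkin and Johnson arguments. Spending a budget on a few expensive symbols is familiar from capacity per unit cost [9], and the tradeoff is formulated as in [10]. The lower bound in Theorem 5 is suggested by [6], on spreading $\sqrt M$ molecules over $\sqrt M$ slots.

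Section II gives the model, and Section III gives a receiver and a general converse. Section IV treats diversity and Section V capacity. Section VI discusses limitations and open problems.

**Notation:** Logarithms are natural unless marked otherwise. For nonnegative vectors, $|x|=\sum_kx_k$ is the *weight*, and $\wedge$, $\vee$, $\le$ act coordinatewise. Positive constants $c,C$ depend only on $(m,v,d,\sigma)$ and may change between occurrences. Subscripted constants are fixed. We write $F\asymp G$ if $cG\le F\le CG$. Finally,
$$\psi(s)=\min\{s^2,s\},\qquad g(s)=\min\{s^2,\sqrt s\}.$$

## II. System and Channel Model

An absorbing receiver lies at distance $d$ downstream of the transmitter. The travel time $N$ of a molecule has the inverse Gaussian (IG) density
$$f(y)=\sqrt{\frac{\lambda}{2\pi}}\,y^{-3/2}\exp\Big(\theta-by-\frac{\lambda}{2y}\Big),\qquad y>0,\tag{1}$$
where
$$\lambda=\frac{d^2}{\sigma^2},\qquad \theta=\frac{vd}{\sigma^2},\qquad b=\frac{v^2}{2\sigma^2}.$$
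Thus $\rho=bm$.

A *pattern* of length $M$ is a vector $x_1\ge\dots\ge x_M\ge0$ of release times. The receiver observes the multiset $Y=\{x_k+N_k\}$, where the $N_k$ are independent with density $f$. As in [1], the clocks are synchronized, no other molecules are present, and the receiver waits for all arrivals.

**Definition 1:** A code assigns patterns $x^{(1)},\dots,x^{(T)}$ to $T\ge2$ equiprobable messages, subject to
$$\frac1{TM}\sum_{i=1}^T|x^{(i)}|\le m.\tag{2}$$
Let $E(M,T)$ be the supremum of $-\log P_e$ over codes and receivers, where $P_e$ is the average error probability. Let $E_{\rm s}(M,T)$ be the same supremum over *simultaneous* codes, whose patterns are constant vectors.

For simultaneous codes, (2) is the mean constraint of [1]. Our results involve the distance
$$\Delta(x,x')=\max\Big\{\sum_k(x_k-x_k')_+,\sum_k(x_k'-x_k)_+\Big\}=\max\{|x|,|x'|\}-|x\wedge x'|.\tag{3}$$

**Definition 2:** $\delta(K,T)$ is the largest minimum distance of $T$ patterns of length $K$ with average weight at most $1$.

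This maximum is positive, and is attained by compactness. We need three preliminary properties.

**Property 1 (IG distribution):** Put $\nu=\mathbb E[1/N]=v/d+\sigma^2/d^2$ (see [11]) and $\beta=\frac\lambda2\mathbb E[N^{-3}]$. Then $\mathbb Ee^{bN}=e^\theta$, and for $y>0$, $s\ge0$,
$$f(y+s)\ge f(y)\,e^{-bs}(1+s/y)^{-3/2},\tag{4}$$
$$\kappa(s):=\mathrm{KL}\big(f(\cdot-s)\,\|\,f\big)\le\min\{\beta s^2,(b+\tfrac32\nu)s\}.\tag{5}$$

*Proof:* The function $e^{by-\theta}f(y)$ is the Lévy density, which gives the exponential moment. Inequality (4) follows from (1) and implies the linear bound in (5). For $\varphi=-\log f$, we have $\kappa(s)=\mathbb E[\varphi(N+s)-\varphi(N)]$, $\mathbb E\varphi'(N)=0$ and $\varphi''(y)\le\lambda/y^3$. Taylor's theorem gives the quadratic bound. ∎

**Property 2 (From Helly's selection theorem):** For any $H,\eta>0$, the nonincreasing functions $[0,1]\to[0,H]$ can be partitioned into finitely many sets of $L^1$-diameter at most $\eta$.

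**Property 3 (Testing inequalities, [12, Ch. 2]):** For densities $p,p'$,
$$2\int\min(p,p')\ge\Big(\int\sqrt{pp'}\Big)^2\ge e^{-\mathrm{KL}(p\|p')}.$$

## III. Error Probability Bounds

### A. Receiver Design

We put the message on $K$ molecules and release the others at time zero. A waiting period keeps the two groups apart.

**Lemma 1:** For $1\le K\le M$,
$$E(M,T)\ge\Big[\rho M-K\Big(\theta+\log\frac MK\Big)\Big]\delta(K,T)-(\theta+1)K.\tag{6}$$

*Proof:* Put $t=(\theta+\log(M/K))/b$ and $A=mM-Kt$. We may assume $A>0$. Take patterns $u^{(1)},\dots,u^{(T)}$ of length $K$, average weight at most $A$, and minimum distance $A\delta(K,T)$. To send $u$, release $K$ molecules at the times $t+u_k$ and the rest at time $0$. This satisfies (2).

The receiver replaces each arrival time $y$ by $(y-t)_+$ and sorts the results into a pattern $z$. It outputs a heaviest $u^{(i)}$ with $u^{(i)}\le z$, padding with zeros.

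Sorting preserves coordinatewise domination, so the transmitted $u$ satisfies $u\le z$. If the output is $u'\ne u$, then $|u'|\ge|u|$ and $u'\le z$. Hence
$$\Delta(u,u')=\sum_k(u_k'-u_k)_+\le|z|-|u|=\sum_{k\le K}N_k+\sum_{k>K}(N_k-t)_+=:Z.$$
By Property 1, $\mathbb Ee^{b(N-t)_+}\le1+e^{\theta-bt}=1+K/M$. Therefore $\mathbb Ee^{bZ}\le e^{(\theta+1)K}$. Markov's inequality for the event $Z\ge A\delta(K,T)$ gives (6). ∎

### B. A Lower Bound for Every Receiver

Let $\Omega(x,x')$ be the least possible sum of the two error probabilities in testing $x$ against $x'$.

**Lemma 2:** Let $x,x'\in\mathbb R_+^M$ list release times in any order, and put $s_k=|x_k-x'_k|$. For every set $S$ of coordinates,
$$-\log\Omega(x,x')\le\log2+b\Delta(x_S,x'_S)+\frac32\sum_{k\in S}\log(1+\nu s_k)+\beta\sum_{k\notin S}s_k^2.\tag{7}$$

*Proof:* Revealing the labels of the molecules can only reduce $\Omega$. The labelled outputs have product densities $p,p'$, and
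$$\Omega\ge\int\min(p,p')\ge\int\min(p_S,p'_S)\int\min(p_{S^c},p'_{S^c}).$$
In the first factor, write the arrival times as $(x_k\vee x_k')+y_k$. By (4), both densities are at least
$$e^{-b\Delta(x_S,x'_S)}\prod_{k\in S}f(y_k)(1+s_k/y_k)^{-3/2}.$$
Jensen's inequality gives $\mathbb E(1+s_k/N)^{-3/2}\ge(1+\nu s_k)^{-3/2}$.

For the second factor, note that $\int\sqrt{pp'}$ is symmetric and multiplicative over coordinates. Apply the second inequality of Property 3 to each coordinate, in the direction covered by (5). The factor is then at least $\frac12\exp(-\beta\sum_{k\notin S}s_k^2)$. ∎

Taking $S=\{k:s_k>1\}$ gives two consequences:
$$-\log\Omega(x,x')\le\log2+b\Delta(x,x')+C_1\sum_kg(s_k),\tag{8}$$
$$-\log\Omega(x,x')\le\log2+C\sum_k\psi(s_k).\tag{9}$$
Every pair of messages satisfies $P_e\ge\Omega/T$. The two lightest patterns have total weight at most $2mM$, so (9) gives
$$E(M,T)\le\log(2T)+CM.\tag{10}$$

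We also use the following *pairing argument*. At least $T/2$ patterns have weight at most $2mM$. If these fall into at most $T/4$ classes, we can form at least $T/8$ disjoint pairs within classes. If each pair has $\Omega\ge\Omega_0$, then $P_e\ge\Omega_0/8$.

**Corollary 1:** $E_{\rm s}(M,T)\le C(1+M/T^2)$.

*Proof:* For $T\ge4$, divide $[0,2m]$ into $\lfloor T/4\rfloor$ equal intervals, and apply the pairing argument with (9). For $T<4$, use (10). ∎

## IV. Optimal Diversity

### A. High Velocities

We first collect the bounds on $\delta$. They are proved in Appendix A.

**Property 4 (Packing bounds):** Let $q,n$ be positive integers.

(a) $\delta(K,T)\le\frac T{T-1}$. If $q\ge2$ and $K\ge q^{T-2}$, then $\delta(K,T)\ge(1-\frac1q)\frac T{T-1}$.

(b) If $q\ge8$ and $\log_2K\ge2q\lceil q\log T\rceil$, then $\delta(K,T)\ge1-7/q$.

(c) If $\log T\le\frac n8\lfloor\log_2(1+K/n)\rfloor$, then $\delta(K,T)\ge1/(16n)$.

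(d) Let $0<\omega\le1/64$ and $L=\lfloor\log_2K\rfloor+1\ge1/\omega$, and put $p=\lfloor128\omega^2L\rfloor+1$. If $\delta(K,T)\ge1-\omega$, then $\omega T/2\le1+1/\omega+\omega^{-2p}$.

**Theorem 1:** For fixed $M,T,m,d,\sigma$,
$$\lim_{v\to\infty}\frac{E(M,T)}{\rho M}=\delta(M,T),\qquad\lim_{v\to\infty}\frac{E_{\rm s}(M,T)}{\rho M}=\frac2{T-1}.$$

*Proof:* As $v\to\infty$, $\rho$ is proportional to $v^2$, while $\theta$ and $\nu$ are $O(v)$. Lemma 1 with $K=M$ gives the lower bound on $E$.

Conversely, every code has two patterns with $\Delta\le mM\delta(M,T)$, and all its release times are at most $TmM$. Lemma 2, with $S$ containing every coordinate, gives $E\le\rho M\delta(M,T)+O(\log v)$.

Both arguments apply within the class of constant patterns. There $\Delta$ is the difference of the weights. The best packing with average weight $1$ therefore has weights $2i/(T-1)$, $0\le i<T$. ∎

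By Property 4(a), the ratio of the two limits tends to $T/2$ as $M\to\infty$. Two molecules already give a gain. The patterns $(0,0)$, $(\frac35,\frac35)$, $(\frac95,0)$ show that $\delta(2,3)\ge6/5$, against $1$ for simultaneous release.

### B. Main Result

From now on, $v>0$ and the other physical parameters are fixed.

**Theorem 2:** For all $M\ge1$ and $T\ge2$,
$$E(M,T)\le\rho M+\frac{CM}T+\log(2T).\tag{11}$$
For each fixed $T$,
$$\liminf_{M\to\infty}\frac{E(M,T)}M\ge\frac{\rho T}{T-1}.$$
If $T\to\infty$ with $\log T=o(\log M)$, then
$$\frac{E(M,T)}M\longrightarrow\rho=\frac{mv^2}{2\sigma^2}.$$

*Proof:* Inequality (11) is proved in Appendix B. For the second statement, use Lemma 1 with $K=q^{T-2}$ and Property 4(a). Let $M\to\infty$ and then $q\to\infty$.

For the last statement, take $K=\lfloor\sqrt M\rfloor$. Property 4(b) eventually applies for each fixed $q\ge8$, so Lemma 1 gives $\liminf E/M\ge\rho$. The matching bound is (11). ∎

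### C. Large Alphabets

The converse for large alphabets uses the following property, proved in Appendix C.

**Property 5 (Rounding):** Let $W\ge1$, and let $n$ be an integer with $1\le n\le\sqrt W$. Each $x\in\mathbb R_+^M$ with $|x|\le W$ can be assigned a vector $0\le\hat x\le x$ such that
$$\sum_k\psi(x_k-\hat x_k)\le12W/n,$$
and the vectors $\hat x$ form at most $\exp\big(Cn\log(e\sqrt W/n)\big)$ distinct multisets. Here $C$ is absolute.

**Theorem 3:** There is $c>0$ such that, uniformly over $M$ and $2\le T\le e^{c\sqrt M}$,
$$E(M,T)\asymp M\min\Big\{1,\ \frac{\log(\sqrt M/\log T)}{\log T}\Big\}.$$

*Proof:* Put $\Phi(n)=n\log(e\sqrt M/n)$, which increases on $(0,\sqrt M]$.

For achievability, choose $c_0\in(0,1)$ so that $(\theta+1)c_0\le\rho/64$ and $u(\theta+\log(1/u))\le\rho/2$ for all $0<u\le c_0$. For an integer $1\le n\le\sqrt{c_0M}$, take $K=\lfloor c_0M/n\rfloor$. Then $K/n\ge\max\{1,c_0M/(2n^2)\}$, so
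$$\tfrac n8\lfloor\log_2(1+K/n)\rfloor\ge c_2\Phi(n)$$
for a constant $c_2\in(0,1)$. Lemma 1 and Property 4(c) give
$$\log T\le c_2\Phi(n)\quad\Longrightarrow\quad E(M,T)\ge\frac{\rho M}{64n}.\tag{12}$$

For the converse, let $1\le n\le\sqrt M$ and $W=\max\{1,2m\}M$. Classify the patterns of weight at most $2mM$ by their rounded multisets from Property 5. Two patterns in one class can be matched through their common multiset. This matching has $\sum_k\psi(s_k)\le24W/n$. The pairing argument and (9) give, for a constant $C_2$,
$$\log T\ge C_2\Phi(n)\quad\Longrightarrow\quad E(M,T)\le\frac{CM}n.\tag{13}$$

It remains to choose $n$. Write $R=\log T$, $\ell=\log(\sqrt M/R)$ and $n_*=\max\{1,R/\ell\}$. We must show that $E\asymp M/n_*$.

Put $A=2/c_2$ and $n=\lceil An_*\rceil$. If $c$ is small enough, then $\ell\ge\max\{1,2\log A\}$ and $n\le4AR\le\sqrt{c_0M}$. Moreover,
$$\Phi(n)\ge\Phi(AR/\ell)=\frac{AR}\ell(1+\ell+\log\ell-\log A)\ge\frac R{c_2}.$$
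Thus (12) gives the lower bound.

Next choose $A'\ge1$ with $(2+\log A')/A'\le1/C_2$. If $R/\ell\ge A'$, take $n=\lfloor R/(A'\ell)\rfloor\ge n_*/(2A')$. Then $\Phi(n)\le R(2+\log A')/A'\le R/C_2$, and (13) applies. Otherwise $n_*\le A'$, and (10) suffices. ∎

### D. The Diversity–Multiplexing Tradeoff

Say that a sequence $T_M\to\infty$ has *multiplexing gain* $r\ge0$ if $\log T_M/\log M\to r$. Taking suprema over such sequences, define
$$D(r)=\sup\,\liminf_{M\to\infty}\frac{E(M,T_M)}M,\qquad\Gamma(r)=\sup\,\liminf_{M\to\infty}\delta(M,T_M).$$
By Corollary 1, simultaneous release has zero diversity gain along every such sequence.

**Theorem 4:** For all $m,v,d,\sigma>0$ and $r\ge0$,
$$D(r)=\rho\,\Gamma(r).$$
Moreover $\Gamma(0)=1$ and, with absolute constants, $\Gamma(r)\asymp1/(1+r)$ and
$$c\sqrt{\frac r{\log(e/r)}}\le1-\Gamma(r)\le C\sqrt r\qquad(0<r\le1).\tag{14}$$

*Proof:* Let $(T_K)$ have gain $r$, and fix a positive integer $J$. Use Lemma 1 with $K=\lfloor M/J\rfloor$ and $T_K$ messages. As a sequence in $M$, this alphabet size still has gain $r$. For large $J$ we obtain
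$$D(r)\ge\Big(\rho-\frac{\theta+\log J}J\Big)\Gamma(r)-\frac{\theta+1}J.$$
Letting $J\to\infty$ gives $D(r)\ge\rho\Gamma(r)$.

For the converse, fix $\eta\in(0,1)$ and put $H=(4m/\eta)^2$. In any code, at least $\eta T/2$ patterns have weight at most $(1+\eta)mM$. For $y,y'\ge0$,
$$g(|y-y'|)\le|y\wedge H-y'\wedge H|+(y+y')/\sqrt H.$$
Apply Property 2 to these patterns, clipped at $H$ and viewed as step functions on $[0,1]$. We find $T'=\lceil c_\eta T\rceil$ of them, with $c_\eta>0$ independent of $M$ and $T$, such that every pair has $\sum_kg(s_k)\le2\eta M$. Once $T'\ge2$, some pair has $\Delta\le(1+\eta)mM\delta(M,T')$. By (8),
$$E(M,T)\le\log(2T)+(1+\eta)\rho M\delta(M,T')+2C_1\eta M.$$
The sequences $T$ and $T'$ have the same gain. Letting $M\to\infty$ and then $\eta\to0$ gives $D(r)\le\rho\Gamma(r)$.

Theorem 2 now gives $\Gamma(0)=1$. Theorem 3, with all physical parameters equal to $1$, gives $\Gamma(r)\asymp1/(1+r)$.

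For $0<r\le1/128$, Property 4(b) with $q=\lfloor(2r)^{-1/2}\rfloor$ gives the right inequality in (14). For larger $r$ it holds on enlarging $C$. Finally, if $\Gamma(r)>1-\omega$ and $\omega\le1/64$, Property 4(d) gives $r\le256\,\omega^2\log_2(1/\omega)$. This fails for $\omega=c\sqrt{r/\log(e/r)}$ with $c$ small enough, which proves the left inequality. ∎

## V. Capacity Bounds

**Definition 3:** The capacity $\mathsf C_M$ is the supremum of $I(X;Y)$ over random patterns $X$ of length $M$ with $\mathbb E|X|\le mM$.

For $M=1$, this is the capacity studied in [1].

**Theorem 5:** As $M\to\infty$, $\mathsf C_M\asymp\sqrt M$. For simultaneous release under the same constraint, $I(X;Y)\le\frac12\log M+C$.

*Proof:* Theorem 3 provides codes with $\lfloor e^{c\sqrt M}\rfloor$ messages and $P_e\to0$. Fano's inequality gives the lower bound.

For the upper bounds, let $U$ be a discrete function of $X$ that determines the multiset of a rounded vector $\hat X\le X$. Then
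$$I(X;Y)\le H(U)+I(X;Y\mid U)\le H(U)+\mathbb E\sum_k\kappa(X_k-\hat X_k).\tag{15}$$
The last step compares the output law of $X$ with that of $\hat X$, and uses data processing to remove the labels.

Put $J=1+\lfloor|X|/M\rfloor$. Since $\mathbb EJ\le1+m$, we have $H(J)\le C$. Round $X$ by Property 5 with $W=JM$ and $n=\lfloor\sqrt W\rfloor$, and let $U$ consist of $J$ and the rounded multiset. By (5) and (15),
$$I(X;Y)\le C+C\,\mathbb E\sqrt{JM}\le C\sqrt M.$$

For simultaneous release, round the common release time down to a multiple of $M^{-1/2}$. The index of this multiple has mean at most $m\sqrt M$, so its entropy is at most $\frac12\log M+C$. The sum in (15) is at most $\beta$. ∎

## VI. Discussion and Conclusions

*A Single Quality Measure:* It was observed in [1] that no one parameter plays the role of signal-to-noise ratio for the AIGN channel. Theorem 4 identifies a regime in which one does. For many molecules and polynomially growing alphabets, the optimal diversity depends only on $\rho$ and the multiplexing gain. We make no such claim for the constants in Theorems 3 and 5.

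*Mean versus Peak Constraints:* Constraint (2) limits the average release time and does not limit the last one. For fixed $T$, however, any gain below $\rho T/(T-1)$ is attainable with a deadline independent of $M$. To see this, repeat each entry of the patterns in Property 4(a) $h$ times and divide it by $h$, which preserves weights and distances. Then use Lemma 1 with $K/M$ approaching a small constant. The deadline must grow with $T$. Under a deadline independent of $T$, Property 2 and (9) show that the diversity gain tends to zero as $T\to\infty$.

*Open Problems:* We have not found $\Gamma(r)$ in closed form for $r>0$, and the two sides of (14) differ by a factor of order $\sqrt{\log(e/r)}$. The leading constant of $\mathsf C_M$ is also undetermined. All our results concern one channel use, without interference between symbols.

In summary, under the mean constraint, the loss of diversity with alphabet size comes from releasing the molecules together. Staggered release keeps the gain $mv^2/(2\sigma^2)$ for every growing alphabet of size $M^{o(1)}$, and no code or receiver does better.

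## Appendix A: Packing Bounds

Here we prove Property 4. Let $R_k$ be the pattern with $k$ entries equal to $1/k$ and the rest zero. Then $|R_k|=1$, and $|R_k\wedge R_l|=k/l$ for $k\le l$.

**(a)** By (3), at most one pattern has weight below the minimum distance. This gives the upper bound. The patterns $0,R_1,R_q,\dots,R_{q^{T-2}}$ have average weight $(T-1)/T$ and distances at least $1-1/q$. Rescaling gives the lower bound.

**(b)** Put $n=\lceil q\log T\rceil$. For $w\in\{0,\dots,q-1\}^n$, define
$$j_i=2q(i-1)+w_i,\qquad x(w)=\bigvee_{i=1}^nR_{2^{j_i}}.$$
These patterns fit in length $K$. Successive $j_i$ differ by more than $q$, so $n(1-2^{-q})\le|x(w)|\le n$. Summing the overlaps of the constituent patterns gives
$$|x(w)\wedge x(w')|\le\sum_iV_i+2n2^{-q},\qquad V_i=2^{-|w_i-w_i'|}.$$
For fixed $w$ and uniform $w'$, the $V_i$ are independent, lie in $[0,1]$, and have mean at most $3/q$. Since $2^V\le1+V$ on $[0,1]$,
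$$\Pr\Big\{\sum_iV_i\ge6n/q\Big\}\le e^{3n/q}2^{-6n/q}\le e^{-n/q}.$$
Greedy selection yields at least $e^{n/q}\ge T$ words with $\sum_iV_i<6n/q$ for every pair. By (3), their distances are at least $n(1-6/q-3\cdot2^{-q})\ge n(1-7/q)$. Divide the patterns by $n$.

**(c)** Put $L=\lfloor\log_2(1+K/n)\rfloor$. For $0\le j<L$ and $1\le i\le n$, take a group of $2^j$ coordinates. This uses $n(2^L-1)\le K$ coordinates. Given bits $w_{j,i}$, assign to group $(j,i)$ the value
$$2^{-j}\Big(2-\frac{i-w_{j,i}}n\Big).$$
These values are nonincreasing in the lexicographic order of $(j,i)$, and the weight is at most $2nL$. Each differing bit contributes $1/n$ to $\|x-x'\|_1$.

By Hoeffding's inequality, a Hamming ball of radius $nL/4$ contains at most a fraction $e^{-nL/8}$ of all words. Greedy selection gives $T$ words at mutual Hamming distance above $nL/4$. Their patterns satisfy $\Delta\ge\frac12\|x-x'\|_1\ge L/8$. Divide by $2nL$.

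**(d)** Take a packing with distance at least $1-\omega$. By Markov's inequality and (3), at least $\omega T/2-1$ of its patterns have weight in $[1-\omega,1+\omega]$. Any two of these satisfy $|x\wedge x'|\le2\omega$.

Put $a=1/(16\omega L)$ and $h_k=a/k$ for $k\le K$, so that $|h|\le1/(16\omega)$. Suppose $s$ of these patterns have $|x\wedge h|\ge1/2$. Apply Cauchy–Schwarz to the sum of the indicators of the planar regions under the step functions $x\wedge h$. This gives
$$s^2/4\le|h|(2s+2\omega s^2),$$
so $s\le1/\omega$. Discard those $s$ patterns.

Each remaining $x$ has $\sum_k(x_k-h_k)_+\ge1/4$. For $0\le j<L$, put $w_j=2^jx_{2^j}$ and $n_j=\lfloor2w_j/a\rfloor$. The block $2^j\le k<2^{j+1}$ has weight at most $w_j$. If it contains an index with $x_k>h_k$, then $w_j>a/2$, and so $n_j\ge w_j/a$. Hence
$$\sum_jn_j\ge\frac1{4a}=4\omega L\ge p.$$

Choose integers $0\le n'_j\le n_j$ with sum $p$. The vector equal to $n_j'a2^{-j-1}$ for $2^{j-1}<k\le2^j$, and zero elsewhere, lies below $x$. Its weight is at least $pa/4>2\omega$. Two remaining patterns therefore cannot share $(n'_j)$. Their number is at most
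$$\binom{L+p-1}p\le(2eL/p)^p\le\omega^{-2p}.\qquad∎$$

## Appendix B: Upper Bound on the Diversity Gain

Here we prove (11). Fix a code and a receiver, and write $P_e=e^{-D_0M}/(2T)$. We must show that $D_0\le\rho+C/T$. We may assume $D_0>0$, and (10) gives $D_0\le C$.

View each pattern as the step function $x(u)=x_{\lceil Mu\rceil}$ on $(0,1]$. Define its *deficit* as $\xi(x)=D_0-b\int x$. By (3) and (8), the patterns of any two messages satisfy
$$\min\{\xi(x),\xi(x')\}+b\int x\wedge x'\le C_1\int g(|x-x'|).\tag{16}$$
Let $n(\varepsilon)$ count the messages with deficit at least $\varepsilon$. By (2),
$$D_0-\rho\le\frac1T\sum_i\xi(x^{(i)})\le\frac1T\int_0^{D_0}n(\varepsilon)\,d\varepsilon.$$
It therefore suffices to prove that $n(\varepsilon)\le C\log^2(C/\varepsilon)$ for $0<\varepsilon\le D_0$.

*Step 1: Classes.* The patterns counted by $n(\varepsilon)$ satisfy
$$G(x):=\int g(x)\le\int x\le A$$
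for a constant $A\ge1$. Since $g(|x-x'|)\le g(x)+g(x')$, inequality (16) allows at most one of them to have $G(x)<\varepsilon/(2C_1)$. Divide the others into $O(\log(C/\varepsilon))$ classes of the form
$$\gamma/2<G(x)\le\gamma,\qquad\text{where }\ \varepsilon/(2C_1)\le\gamma\le A.$$
Within a class, (16) gives $\int x\wedge x'\le B\gamma$, where $B=2C_1/b$. We will show that each class has $O(\log(C/\varepsilon))$ members. Fix a constant $\eta\in(0,1/8)$ with
$$b(\tfrac12-4\eta)>63C_1\eta.\tag{17}$$

*Step 2: Removing extreme scales.* Consider the numbers $s=2^j$, $j\in\mathbb Z$, for which $[s,2s)$ meets the interval
$$\mathcal I=\big[\sqrt{\eta\gamma},\ (A/(\eta\gamma))^2\big].$$
There are $O(\log(C/\varepsilon))$ of them. For each such $s$, at most one member of the class has $s\cdot\mathrm{meas}\{x\ge s\}>B\gamma$. Indeed, the sets $\{x\ge s\}$ are nested intervals, so two such members would violate the overlap bound. Discard all these members.

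Values below $\mathcal I$ contribute at most $\eta\gamma$ to $G(x)$, because $g(y)\le y^2$. Values above $\mathcal I$ also contribute at most $\eta\gamma$, because $g(y)\le\sqrt y$ and $\int x\le A$. Thus, for every remaining $x$ and every power of two $H>1$,
$$\int g(x)\mathbf 1\{x\notin[1/H,H)\}\le2\eta\gamma+B\gamma\sum_{j:\,2^j\notin[1/H,H)}\frac{g(2^{j+1})}{2^j}.$$
The series over all $j\in\mathbb Z$ converges. We can therefore fix a constant $H$ that makes the right side at most $3\eta\gamma$.

*Step 3: Compactness.* Put $\tilde x=(x\wedge H)\mathbf 1\{x\ge1/H\}$. This function is nonincreasing and bounded by $H$. Its support has length at most $G(x)/g(1/H)\le H^2\gamma$. Rescale its argument by $H^2\gamma$ and apply Property 2. The remaining members then fall into a constant number of cells, within each of which $\int|\tilde x-\tilde x'|\le\eta\gamma$.

Suppose two members share a cell. The function $g$ is increasing, with $g(3s)\le9g(s)$ and $g(s)\le s$. By Step 2,
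$$\int g(|x-x'|)\le9\int\big[|\tilde x-\tilde x'|+g(x-\tilde x)+g(x'-\tilde x')\big]\le63\eta\gamma.$$
On the other hand,
$$\int x\wedge x'\ge\int\tilde x-\eta\gamma\ge G(x)-4\eta\gamma>(\tfrac12-4\eta)\gamma.$$
These bounds contradict (16) and (17). Each cell therefore has at most one member, which completes the proof. ∎

## Appendix C: Rounding Release Times

Here we prove Property 5. We use the standard generating-function bound for partitions. The number of multisets with elements in a countable set $\mathcal G\subset(0,\infty)$ and sum at most $W$ is at most
$$e^n\prod_{t\in\mathcal G}(1-e^{-nt/W})^{-1}.\tag{18}$$
We treat three groups of entries separately. The number of zeros is determined by $M$ and the nonzero entries.

*Late entries, $x_k\ge W/n$.* Round down to a multiple $jW/n^2$, where $j\ge n$. There are at most $n$ such entries, so the total loss is at most $W/n$. By (18), the number of outcomes is at most
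$$\exp\Big(n+2\sum_{j\ge n}e^{-j/n}\Big)\le e^{3n}.$$

*Early entries, $x_k<n$.* Round down to the grid $\{j^2/n:0\le j\le n\}$. Then $(x_k-\hat x_k)^2\le9x_k/n$, so the squared losses sum to at most $9W/n$. By (18), the number of outcomes is at most
$$e^n\prod_{j=1}^n\Big(1+\frac W{j^2}\Big)\le\frac{e^n(2W)^n}{(n!)^2}\le\Big(\frac{2e^3W}{n^2}\Big)^n.$$

*Middle entries, $n\le x_k<W/n$.* Use the levels $t_i=n(1+1/n)^i$, $i\ge0$, that do not exceed $W/n$. Their number is $I\le1+2n\log(W/n^2)$. First round each entry down to a level, which loses at most $W/n$ in total.

Let $p_i\le W/n$ count the middle entries that are now at least $t_i$. Round each $p_i$ down to the set $\{0,\dots,n\}\cup\{\lceil t_j\rceil:0\le j<I\}$. This reduces it by at most a fraction $1/n$. The new counts are nonincreasing, so they are realized by moving some entries to lower levels or to zero. The weight is $\sum_ip_i(t_i-t_{i-1})$, with $t_{-1}=0$, so this step also loses at most $W/n$. The outcome is a nonincreasing sequence of $I$ terms from a set of at most $n+1+I$ elements. There are at most $2^{n+2I}$ such sequences.

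The three groups contribute at most $(1+9+2)W/n$ to $\sum_k\psi(x_k-\hat x_k)$. The product of the three counts is at most $\exp(Cn\log(e\sqrt W/n))$. ∎

## References

[1] K. V. Srinivas, R. S. Adve, and A. W. Eckford, "Molecular communication in fluid media: The additive inverse Gaussian noise channel," arXiv:1012.0081, 2010.

[2] H. Li, S. M. Moser, and D. Guo, "Capacity of the memoryless additive inverse Gaussian noise channel," *IEEE J. Sel. Areas Commun.*, vol. 32, 2014.

[3] Y. Murin, N. Farsad, M. Chowdhury, and A. Goldsmith, "Exploiting diversity in molecular timing channels via order statistics," arXiv:1801.05567, 2018.

[4] N. Farsad, Y. Murin, A. W. Eckford, and A. Goldsmith, "Capacity limits of diffusion-based molecular timing channels," arXiv:1602.07757, 2016.

[5] C. Rose and I. S. Mian, "Inscribed matter communication," Parts I and II, arXiv:1606.05023 and arXiv:1606.05036, 2016.

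[6] A. W. Eckford and C.-B. Chae, "Scaling laws for molecular communication," arXiv:1404.0346, 2014.

[7] T. Kløve, "Error correcting codes for the asymmetric channel," technical report, University of Bergen, 1981.

[8] L. Birgé, "Estimating a density under order restrictions: Nonasymptotic minimax risk," *Ann. Statist.*, vol. 15, 1987.

[9] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[10] L. Zheng and D. N. C. Tse, "Diversity and multiplexing: A fundamental tradeoff in multiple-antenna channels," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[11] R. S. Chhikara and J. L. Folks, *The Inverse Gaussian Distribution: Theory, Methodology, and Applications*. Marcel Dekker, 1989.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
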